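# Buffered Probability of Exceedance: A Short Proof of Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mafusalov and Uryasev proved that, for integrable random variables on a non-atomic probability space, the *buffered probability of exceedance* (bPOE) is the smallest upper bound for the probability of exceedance in two classes: Schur-convex functions, and closed quasi-convex law-invariant functions. This paper gives a short self-contained proof, which includes the companion statements for upper bPOE and for lower bounds. One construction serves both classes: shift the upper tail of the distribution cyclically and average finitely many of the resulting copies. The only estimate it needs compares the integral of a monotone function with a Riemann sum. Closedness of the competing functions is not needed. The minimization formula for bPOE is also derived in a few lines, on an arbitrary probability space.

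**Keywords:** probability of exceedance, bPOE, superquantile, convex order, quasi-convexity, law invariance

## 1. Introduction

Let a random variable $X$ describe a loss, and let $x\in\mathbb R$ be a threshold. The *probability of exceedance* (POE), $p_x(X)=P(X>x)$, is easy to interpret, but its level sets are in general not convex. It is therefore often replaced by an upper bound. One such bound is bPOE, $\bar p_x(X)$, the size of the upper tail of $X$ whose mean is $x$.

Paper [10], by Mafusalov and Uryasev, shows that this bound is the best possible on a non-atomic space. It is the smallest Schur-convex upper bound for POE, and also the smallest closed quasi-convex law-invariant one [10, Proposition 3.9, Corollaries 3.10 and 3.11]. No statement of [10] is labelled a theorem. We take this result, which heads its conclusions, as the main one. We also reprove its basic calculation formula [10, Propositions 2.1 and 3.7].

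The proof in [10] rests on Proposition 4.1 of Dana [2]: the closed convex hull of the random variables distributed as $X$ consists of all variables below $X$ in convex order. That theorem is used twice, to show that bPOE is Schur-convex and to pass from one class to the other. The proof also uses closed convexity of the superquantile, the calculation formula, and two extremal constructions with three cases each. We show that a description of the hull is unnecessary. It is enough to write down one finite average of copies of $X$ that exceeds $x$ often enough.

The closest earlier work is as follows. As a function of $x$, bPOE is the tail of the Hardy–Littlewood maximal distribution, known as the sharp bound for maxima of martingales [4]. Paper [11] studies the expression in the calculation formula, proves its consistency with second-order dominance, and identifies its inverse with the superquantile. Paper [7] gives a short proof of the tail bound under convex order, and shows sharpness by replacing a tail with its mean. For Schur-convex minimality alone, that classical step is as short as ours. It does not by itself reach quasi-convex functions, which require a further theorem such as that of [2] or [8, Theorem 2]. Our construction removes that further theorem.

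The ingredients used here have precedents. The best tail bound for averages of identically distributed variables is known: paper [13] obtains it asymptotically, in quantile form, from a construction of extremely negatively dependent sequences, and paper [9] expresses it through the Hardy transform. So the statement of proposition 3.2 is not new in substance. Averaging copies of $X$ that differ only on a tail event goes back to Delbaen [3], who uses independent copies and the law of large numbers. Equally spaced shifts of one uniform variable are the rotation sampling of Monte Carlo integration [5]. Minimality of the superquantile among quasi-convex law-invariant bounds for the quantile appears in [1]. (The descriptions of [1, 3, 5] are from memory.) The contribution of this paper is the short route to the full theorem of [10].

Besides elementary integration, we use two textbook facts [6, Appendix A.3].

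- The quantile function of $X$, viewed as a random variable on $(0,1)$ with Lebesgue measure, is distributed as $X$.
- A non-atomic probability space carries a random variable uniformly distributed on $(0,1)$.

Section 2 defines bPOE and expresses it through the sign of one integral. Section 3.1 verifies that bPOE is an upper bound of the required kind, and section 3.2 proves that it is the smallest. The main result, theorem 3.3, depends only on propositions 2.1, 3.1 and 3.2.

## 2. Calculation Formulas for bPOE

This section recalls the definition of bPOE and restates it as a sign test, see proposition 2.1. The minimization formula follows in proposition 2.2. The probability space is arbitrary, and $x\in\mathbb R$ is fixed.

For $X\in\mathcal L^1(\Omega)$, let $\sup X$ be the essential supremum, and let $p_x^+(X)=P(X\ge x)$. Write $[z]^+=\max\{z,0\}$. The quantile and the superquantile at level $\alpha\in(0,1)$ are

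$$q_\alpha(X)=\inf\{z\mid P(X\le z)\ge\alpha\},\qquad \bar q_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1q_\beta(X)\,d\beta .$$

**Definition 1** ([10, Definitions 1 and 2]). *The lower bPOE $\bar p_x(X)$ and the upper bPOE $\bar p_x^+(X)$ are defined as follows.*

- *If $x<\sup X$, they coincide. They equal $1$ for $x\le EX$. For $x>EX$ they equal $1-\alpha$, where $\bar q_\alpha(X)=x$.*
- *If $x\ge\sup X$, then $\bar p_x(X)=0$ and $\bar p_x^+(X)=P(X=x)=p_x^+(X)$.*

We work with the functions

$$u_X(s)=q_{1-s}(X)-x,\quad 0<s<1,\qquad\qquad L_X(t)=\int_0^tu_X(s)\,ds,\quad 0\le t\le1 .$$

The function $u_X$ is non-increasing and is distributed as $X-x$. Hence $L_X$ is continuous and concave, with $L_X(0)=0$ and $L_X(1)=EX-x$. For $t\in(0,1)$ we have $L_X(t)=t(\bar q_{1-t}(X)-x)$.

**Proposition 2.1.** *For $X\in\mathcal L^1(\Omega)$ and $t\in(0,1)$,*

$$\bar p_x(X)>t\iff L_X(t)>0,\qquad\qquad \bar p_x^+(X)\ge t\iff L_X(t)\ge0. \tag{1}$$

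*Proof.* Let $x<\sup X$, so that the concave function $L_X$ is positive just to the right of $0$. If $x\le EX$, it is positive on all of $(0,1)$, and both bPOEs equal $1$. If $x>EX$, it has exactly one zero $t^*$ in $(0,1)$, where it changes from positive to negative. Since $\bar q_{1-t^*}(X)=x$, both bPOEs equal $t^*$.

Let $x\ge\sup X$. Then $u_X\le0$, so $L_X(t)\le0$. Equality holds exactly when $u_X=0$ on $(0,t)$, that is, when $t\le P(X=x)$. □

The next formula is due to Norton and Uryasev, see [10, section 2], and in another notation to Pinelis [11]. It is not used in section 3.

**Proposition 2.2.** *For $X\in\mathcal L^1(\Omega)$,*

$$\bar p_x^+(X)=\inf_{a\ge0}E[a(X-x)+1]^+ .$$

*If $x\ne\sup X$, the infimum is attained and equals $\bar p_x(X)$.*

*Proof.* Let $x<\sup X$ and $t=\bar p_x(X)$. The preceding proof gives $L_X(t)\ge0$, so for every $a\ge0$,

$$E[a(X-x)+1]^+=\int_0^1[1+au_X(s)]^+ds\ \ge\ \int_0^t(1+au_X(s))\,ds=t+aL_X(t)\ \ge\ t .$$

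If $t=1$, equality holds at $a=0$. If $t<1$, then $L_X(t)=0$, which forces $u_X(t)<0$ because $u_X$ is positive near $0$. Equality then holds at $a=-1/u_X(t)$, since $1+au_X$ is non-negative before $t$ and non-positive after $t$.

Let $x\ge\sup X$. As $a\to\infty$, the variable $[a(X-x)+1]^+$ decreases from $1$ to the indicator of $\{X=x\}$, so the infimum is $P(X=x)$. For $x>\sup X$ this variable already vanishes at $a=1/(x-\sup X)$. □

## 3. Mathematical Properties of bPOE

This section proves the tightness theorem. We first recall the classes of functions involved.

Write $Y\le_{cx}X$ if $E\phi(Y)\le E\phi(X)$ for all convex $\phi:\mathbb R\to\mathbb R$. A function $g$ on $\mathcal L^1(\Omega)$ is

- *law-invariant* if $g(X)$ depends only on the distribution of $X$;
- *Schur-convex* if $Y\le_{cx}X$ implies $g(Y)\le g(X)$;
- *quasi-convex* if all sets $\{g\le r\}$ are convex;
- *closed* if all sets $\{g\le r\}$ are closed in $\mathcal L^1(\Omega)$.

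It is *Schur-concave* if $-g$ is Schur-convex.

### 3.1. Properties of bPOE w.r.t. Random Variable

By (1), it is enough to study $L_X(t)$ as a function of $X$. The probability space is still arbitrary.

**Proposition 3.1.** *On $\mathcal L^1(\Omega)$ we have $p_x\le\bar p_x$ and $p_x^+\le\bar p_x^+$. Both bPOEs are law-invariant, Schur-convex and quasi-convex, and $\bar p_x$ is closed.*

*Proof.* Law invariance is clear. If $0<t<p_x(X)$, then $u_X>0$ on $(0,t)$, so $\bar p_x(X)>t$ by (1). Thus $p_x\le\bar p_x$. The same argument with $u_X\ge0$ gives $p_x^+\le\bar p_x^+$.

For $t\in(0,1)$ and $c\in\mathbb R$ we have $\int_0^t(u_X-c)\,ds\le\int_0^1[u_X-c]^+ds$, with equality at $c=u_X(t)$. This proves the formula of Rockafellar and Uryasev [12],

$$L_X(t)=\min_c\,\{tc+E[X-x-c]^+\}.$$

The expression in braces is jointly convex in $(X,c)$, and it is Schur-convex and $1$-Lipschitz in $X$. Hence $L_X(t)$ is convex, Schur-convex and continuous in $X$.

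Let $f$ be either bPOE, and suppose $f(Y)>\max\{f(X),f(X')\}$. For $t$ strictly between these two numbers, (1) gives $L_Y(t)>\max\{L_X(t),L_{X'}(t)\}$. So $Y$ is not a convex combination of $X$ and $X'$, and $Y\le_{cx}X$ fails. This proves quasi-convexity and, with $X'=X$, Schur-convexity.

Finally, $\bar p_x$ takes values in $[0,1]$, and for $r\in[0,1)$ the set $\{\bar p_x>r\}=\bigcup_{r<t<1}\{X\mid L_X(t)>0\}$ is open. □

### 3.2. Tightness of bPOE as an Upper Bound

Suppose that a tail of $X$ has mean above $x$. Cut it into $n$ slices of equal probability, and form $n$ copies of $X$ by permuting the slices cyclically. At almost every outcome in the tail, the copies take one value from each slice. For large $n$, their average therefore exceeds $x$ on the whole tail.

**Proposition 3.2.** *Let the probability space be non-atomic, $X\in\mathcal L^1(\Omega)$, and $0<t<\bar p_x(X)$. Then there are $X_1,\dots,X_n$, each distributed as $X$, whose average $Y$ satisfies $P(Y>x)\ge t$.*

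*Proof.* By (1), $L_X(t)>0$. Since $L_X$ is continuous, we can choose $n$ so large that $h=t/n$ satisfies $t+h<1$ and $L_X(t+h)-L_X(h)>0$. Let $U$ be uniform on $(0,1)$. For $k=1,\dots,n$, put

$$U_k=\begin{cases}(U+kh)\bmod t,&\text{if }U<t;\\ U,&\text{otherwise,}\end{cases}\qquad\qquad X_k=x+u_X(U_k).$$

A shift modulo $t$ preserves Lebesgue measure on $[0,t)$. So each $U_k$ is uniform, and each $X_k$ is defined almost surely and distributed as $X$. Almost surely on $\{U<t\}$, exactly one of $U_1,\dots,U_n$ lies in each interval $((j-1)h,jh)$, $j=1,\dots,n$. Since $u_X$ is non-increasing, on this event

$$t\,(Y-x)=h\sum_{k=1}^nu_X(U_k)\ \ge\ h\sum_{j=1}^nu_X(jh)\ \ge\ \int_h^{t+h}u_X(s)\,ds\ >\ 0 .$$

The event has probability $t$. □

**Theorem 3.3.** *Let the probability space be non-atomic and $x\in\mathbb R$. Let $\mathcal C$ be either the class of Schur-convex functions on $\mathcal L^1(\Omega)$ or the class of quasi-convex law-invariant functions on $\mathcal L^1(\Omega)$. Bounds are compared pointwise.*

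1. *The smallest upper bound for $p_x$ in $\mathcal C$ is $\bar p_x$. It is closed, so it is also the smallest closed upper bound in $\mathcal C$.*
2. *The smallest upper bound for $p_x^+$ in $\mathcal C$ is $\bar p_x^+$.*
3. *The largest Schur-concave lower bounds for $p_x(X)$ and $p_x^+(X)$ are $1-\bar p_{-x}^+(-X)$ and $1-\bar p_{-x}(-X)$, respectively.*

*Proof.* By proposition 3.1, both bPOEs are upper bounds belonging to $\mathcal C$, and $\bar p_x$ is closed.

1. Let $g\in\mathcal C$ and $g\ge p_x$. For $0<t<\bar p_x(X)$, take the average $Y$ from proposition 3.2. If $g$ is quasi-convex and law-invariant, then $g(Y)\le\max_kg(X_k)=g(X)$. If $g$ is Schur-convex, then again $g(Y)\le g(X)$, because $E\phi(Y)\le\frac1n\sum_kE\phi(X_k)=E\phi(X)$ for convex $\phi$. In both cases,
$$g(X)\ \ge\ g(Y)\ \ge\ P(Y>x)\ \ge\ t .$$
Since $t$ was arbitrary and $g\ge0$, we get $g(X)\ge\bar p_x(X)$.

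2. If $g\in\mathcal C$ and $g\ge p_x^+$, then $g\ge p_x$, so $g\ge\bar p_x$ by item 1. By definition 1, $\bar p_x^+(X)$ equals either $\bar p_x(X)$ or $p_x^+(X)$. Hence $g\ge\bar p_x^+$.

3. The involution that sends $g$ to $X\mapsto1-g(-X)$ reverses inequalities and exchanges Schur-concave and Schur-convex functions. It sends $p_x$ to $p_{-x}^+$ and $p_x^+$ to $p_{-x}$. Apply items 2 and 1 at the threshold $-x$. □

Theorem 3.3 contains Proposition 3.9 and Corollaries 3.10 and 3.11 of [10]. Unlike Corollary 3.11, it does not require the competing quasi-convex functions to be closed. The following example shows that such functions need not be Schur-convex, so the inclusion of classes used in [10] does not cover them.

**Example 1.** *On a non-atomic space, let $g(X)=\bar p_1(X)$ if the distribution of $X$ has finite support, and $g(X)=1$ otherwise. Variables with finite support form a linear space, so $g$ is a quasi-convex law-invariant upper bound for $p_1$. Let $X=\pm1$ with equal probabilities, and let $Y$ be uniform on $[-1,1]$. Then $Y\le_{cx}X$, since a convex function lies below its chord. However, $g(Y)=1>0=g(X)$.*

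## 4. Conclusions

This paper gave an elementary proof that, on $\mathcal L^1(\Omega)$ over a non-atomic space, bPOE is the smallest upper bound for POE among Schur-convex functions and among quasi-convex law-invariant functions. The two statements hold for the same reason. Neither kind of function increases when identically distributed variables are averaged, and averaging cyclic shifts of the tail brings POE arbitrarily close to bPOE. The averages are finite and explicit, so the proof needs no description of a closed convex hull, no separation theorem and no limit theorem for random variables.
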